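# A Short Error Analysis for Multilevel Estimation of Rare Events with Fixed Failure Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multilevel estimator of Ullmann and Papaioannou approximates a small failure probability by a product of ratios of dependent sample means. We give a short, self-contained proof that its bias and variance are $\mathcal O(N^{-1})$, where $N$ is the number of samples per factor. As in the original analysis, the failure domains are fixed, consecutive domains overlap, and all samples follow their target distributions. The Markov chains are taken to be independent and of bounded length; alternatively, the moment conditions of the original proof suffice. We clear the denominators and obtain one telescoping identity, which gives the variance when used once and the bias when used twice. The argument accounts for small denominators, and for vanishing ones by a simple convention. Separately, we show that independence can be dropped when the chains are seeded by the failure points of the preceding level.

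**Keywords:** reliability, subset simulation, Markov chain Monte Carlo, ratio estimator, bias, variance

**Mathematics Subject Classification:** 65C05, 65C40

## 1 Introduction

Failure probabilities of engineering systems are often too small for crude Monte Carlo, particularly when each sample requires the solution of a discretised PDE. Subset simulation [2] therefore factorises the probability along a sequence of nested failure domains and estimates the factors by Markov chain Monte Carlo (MCMC). Ullmann and Papaioannou [14] reduce the cost further by defining the early domains on coarse meshes. Nestedness is then lost, and their multilevel estimator (MLE) corrects for this by random denominators. Its main theoretical property [14, Prop. 3.3] is that the bias and the variance are still $\mathcal O(N^{-1})$.

The proof in [14, App. A] follows Au and Beck [2]. Each ratio is expanded to second order, the expansions are multiplied out, and the cross terms are sorted and bounded. Bounds for the individual factors are imported from [2], assuming independent chains. The remainder is handled by assuming sufficiently many moments, and samples with a denominator at or near zero are not discussed.

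We know of no other proof for the MLE. Later multilevel methods avoid its denominators by smoothing the failure domains [15] or by enforcing nestedness [3, 9]. Each ratio in the MLE is a bridge sampling estimator in the sense described in [12, §1]. Rigorous error bounds for a single ratio are given in [1, 6, 8]. The general tool for functions of several sample means is the delta method for moments [4, §27.7], [13]. It combines a multivariate Taylor estimate near the mean with a tail estimate and a growth bound away from it.

Our proof is an exact calculation that holds for every outcome. We multiply the recursion between two levels by its denominator and sum over the levels. No product is multiplied out, no covariances appear, and the sample space is not split into good and bad events. The only probabilistic input is a moment bound for sums of independent variables, whose three-line proof we include. For one ratio, clearing the denominator is the idea behind the exact bias formula of Hartley and Ross [10], and related identities are used in [1, 8]. Our contribution is the telescoped form, together with a pointwise bound that takes care of small denominators.

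In §2 we recall the estimator and list the assumptions. Like the analysis in [14], ours concerns fixed failure levels and samples that follow their target distributions. The complete proof is in §3.1–3.2. In §4, which that proof does not use, we remove the independence assumption of [14] for chains seeded from the preceding level. We conclude in §5.

## 2 Background

### 2.1 Problem setting

Let the input $\boldsymbol\theta\in\mathbb R^M$ have density $\varphi$. Let $F_1,\dots,F_L\subseteq\mathbb R^M$, $L\ge2$, be failure domains, not necessarily nested. In applications $F_\ell=\{G_{h_\ell}\le c_\ell\}$, where $G_{h_\ell}$ is a limit state function computed with mesh size $h_\ell$ and $c_\ell$ is a failure level. The quantity of interest is $P_{F,h}:=\mathrm{Prob}(F_L)$.

**A1.** The number $L$ and the domains $F_\ell$ are deterministic and do not depend on $N$.

**A2.** $\mathrm{Prob}(F_{\ell-1}\cap F_\ell)>0$ for $\ell=2,\dots,L$.

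Both assumptions are implicit in [14, §3.5 and App. A]. The implementation there chooses the $c_\ell$ from the samples, but the analysis treats them as given.

Put $F_0:=\mathbb R^M$, $p_\ell:=\mathrm{Prob}(F_\ell|F_{\ell-1})$ and $q_\ell:=\mathrm{Prob}(F_{\ell-1}|F_\ell)$, so that $q_1=1$. Since $p_\ell/q_\ell=\mathrm{Prob}(F_\ell)/\mathrm{Prob}(F_{\ell-1})$, we have

$$P_{F,h}=\prod_{\ell=1}^L\frac{p_\ell}{q_\ell}. \tag{2.1}$$

### 2.2 Multilevel estimator

Let $S_1$ consist of $N$ independent samples from $\varphi$. For $\ell\ge2$, let $S_\ell$ and $S'_\ell$ each consist of $N$ MCMC samples, with target distributions $\varphi(\cdot|F_{\ell-1})$ and $\varphi(\cdot|F_\ell)$, respectively. Let $\widehat p_\ell$ be the fraction of $S_\ell$ that lies in $F_\ell$, and let $\widehat q_\ell$ be the fraction of $S'_\ell$ that lies in $F_{\ell-1}$. Set $\widehat q_1:=1$.

The MLE substitutes these fractions into (2.1). A denominator can vanish with positive probability, even for independent samples, so a convention is needed before bias and variance make sense. We replace a count of zero by one:

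$$\widehat P_F^{ML}:=\prod_{\ell=1}^L\frac{\widehat p_\ell}{\widetilde q_\ell},\qquad \widetilde q_\ell:=\max\{\widehat q_\ell,1/N\}. \tag{2.2}$$

This equals the estimator [14, (3.6)] whenever the latter is defined. Remark 3.4 shows that the choice of convention is immaterial.

**A3.** Every sample in $S_\ell$ and $S'_\ell$ follows its target distribution.

**A4.** Each of $S_\ell$ and $S'_\ell$ is made up of independent Markov chains with prescribed lengths of at most $m$, where $m$ does not depend on $N$.

A3 is the assumption of the same name in [14]. Independence of the chains is assumed in [14, App. A], and the standard chain length is $m=1/p_0$, where $p_0$ is the intended conditional probability per level. We allow arbitrary dependence within a chain and between different sample sets.

## 3 Statistical properties

### 3.1 Moments of the factors

We begin with a classical counting bound.

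**Lemma 3.1** *Let $\xi_1,\dots,\xi_n$, $n\le N$, be independent and centred, with $|\xi_i|\le m$. For every integer $k\ge1$,*
$$\mathbb E\big[(\xi_1+\dots+\xi_n)^{2k}\big]\le (km)^{2k}N^k .$$

*Proof.* A term $\xi_{i_1}\cdots\xi_{i_{2k}}$ has mean zero if some index occurs exactly once. Every other term involves at most $k$ distinct indices. There are at most $N^kk^{2k}$ such terms, and each has modulus at most $m^{2k}$. □

Assume A3 and A4, and let $\xi_i$ be the centred number of hits in the $i$th chain. (The samples in $S_1$ are chains of length one.) The lemma with $k=2L-1$ gives

$$\mathbb E\big[(\widehat p_\ell-p_\ell)^{4L-2}\big]+\mathbb E\big[(\widehat q_\ell-q_\ell)^{4L-2}\big]=\mathcal O(N^{-(2L-1)}),\qquad \ell=1,\dots,L. \tag{3.1}$$

### 3.2 Bias and variance

**Proposition 3.2** *Assume A1–A3, and assume either A4 or, more generally, (3.1). Then*
$$\big|\mathbb E[\widehat P_F^{ML}]-P_{F,h}\big|=\mathcal O(N^{-1}),\qquad \mathbb V[\widehat P_F^{ML}]\le\mathbb E\big[(\widehat P_F^{ML}-P_{F,h})^2\big]=\mathcal O(N^{-1}).$$

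*Proof.* Define the relative errors and their total size,
$$z_\ell:=\frac{\widehat p_\ell}{p_\ell}-1,\qquad y_\ell:=\frac{\widetilde q_\ell}{q_\ell}-1,\qquad \varepsilon:=\sum_{\ell=1}^L\big(|z_\ell|+|y_\ell|\big).$$
Since $0\le\widetilde q_\ell-\widehat q_\ell\le1/N$, A3 and (3.1) imply
$$\mathbb E[z_\ell]=0,\qquad \mathbb E[y_\ell]=\mathcal O(N^{-1}),\qquad \mathbb E\big[(N\varepsilon^2)^{2L-1}\big]=\mathcal O(1). \tag{3.2}$$

Let $R_\ell:=\prod_{k\le\ell}(1+z_k)/(1+y_k)\ge0$, so that $R_0=1$ and $R_L=\widehat P_F^{ML}/P_{F,h}$. Let $W:=\max_{0\le\ell\le L}R_\ell\ge1$. Summing the relations $(1+y_k)R_k=(1+z_k)R_{k-1}$ gives
$$R_\ell-1=\sum_{k=1}^{\ell}\big(z_kR_{k-1}-y_kR_k\big). \tag{3.3}$$
Hence $|R_\ell-1|\le\varepsilon W$ for all $\ell$. Consequently, replacing every $R_{k-1}$ and $R_k$ on the right of (3.3) by $1$ changes the sum by at most $\varepsilon\cdot\varepsilon W$. We obtain
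$$(R_L-1)^2\le\varepsilon^2W^2,\qquad \Big|R_L-1-\sum_{k=1}^L(z_k-y_k)\Big|\le\varepsilon^2W\le\varepsilon^2W^2. \tag{3.4}$$

By (3.2) and (3.4), both claims follow if $\mathbb E[\varepsilon^2W^2]=\mathcal O(N^{-1})$. Now $1+z_k\le1/p_k$, and $1+y_k\ge1/N$ gives
$$\frac1{1+y_k}=1-y_k+\frac{y_k^2}{1+y_k}\le2+N\varepsilon^2. \tag{3.5}$$
As $y_1=0$, it follows that $W\le C(2+N\varepsilon^2)^{L-1}$ with $C:=1/(p_1\cdots p_L)$. Therefore, by (3.2),
$$\mathbb E[\varepsilon^2W^2]\le \frac{C^2}{N}\,\mathbb E\big[(2+N\varepsilon^2)^{2L-1}\big]=\mathcal O(N^{-1}).\qquad\square$$

### 3.3 Discussion

**Remark 3.3 (The original hypotheses)** The proof in [14] uses two properties of the factors. Their standard deviations $\sigma$ are $\mathcal O(N^{-1/2})$, and the standardised factors $Z$ have sufficiently many moments. The latter is understood uniformly in $N$, since the moments enter the $\mathcal O$-terms. The central moment of order $4L-2$ equals $\sigma^{4L-2}\mathbb E[Z^{4L-2}]$, so these properties give (3.1). Thus Proposition 3.2 covers the hypotheses of [14] for any chain length.

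**Remark 3.4 (Vanishing denominators)** By (3.1) and Markov's inequality, the event that some $\widehat q_\ell$ vanishes has probability $\mathcal O(N^{-(2L-1)})$. The estimator (2.2) lies in $[0,N^{L-1}]$. Suppose that on this event we return any other value in that interval, for example $0$ or $1$. Then the mean changes by $\mathcal O(N^{-L})$ and the mean-square error by $\mathcal O(N^{-1})$, so Proposition 3.2 still holds.

**Remark 3.5 (The leading term)** Under A1–A4 the large constant $C$ affects only higher-order terms. Let $\Delta=\mathcal O(N^{-1/2})$ be the sum of the coefficients of variation of the $2L-1$ factors. From $W-1\le\varepsilon W$ we get $W^2\le1+2\varepsilon W^2$. Lemma 3.1 supplies moments of every order, so $\mathbb E[\varepsilon^3W^2]=\mathcal O(N^{-3/2})$. Minkowski's inequality gives $\mathbb E[\varepsilon^2]\le\Delta^2+\mathcal O(N^{-3/2})$, and $\mathbb E[y_\ell]=\mathrm{Prob}(\widehat q_\ell=0)/(Nq_\ell)=\mathcal O(N^{-2})$. By (3.4), the modulus of the relative bias and the relative mean-square error are both at most $\Delta^2+\mathcal O(N^{-3/2})$.

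## 4 Dependent seeds

In practice the chains start from failure points of the preceding level, and these are dependent. The statement of [14, Prop. 3.3] mentions only A3, although its proof assumes independent chains. We now show that this additional assumption is unnecessary. The following is [14, Algorithm 3] with fixed failure levels, where we also specify the rounding of the chain lengths.

**Algorithm 1** Sampling for the multilevel estimator

1. Draw $S_1$, consisting of $N$ independent samples from $\varphi$.
2. For $\ell=1,\dots,L$, take the $N_0$ points of $S_\ell$ that lie in $F_\ell$ as seeds. Generate each of $S'_\ell$ (if $\ell>1$) and $S_{\ell+1}$ (if $\ell<L$) as follows.
   - From every seed run a chain with a given Markov kernel $K_\ell$, using fresh random numbers, and discard its first $n$ states.
   - Retain the next $\lfloor N/N_0\rfloor$ states of each chain.
   - Choose $N-N_0\lfloor N/N_0\rfloor$ of the chains uniformly at random, and retain one further state of each.
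3. Return (2.2).

The burn-in length $n\ge0$ is deterministic and may depend on the sample set and on $N$. If $N_0=0$, then the estimate is zero. For the analysis we then fill the sets that would have been seeded with independent samples from their target distributions, which does not change the output.

**Proposition 4.1** *Under A1–A3 the samples of Algorithm 1 satisfy (3.1). Hence the bias and the variance of its output are $\mathcal O(N^{-1})$, without A4.*

*Proof.* See Appendix A for (3.1), and apply Proposition 3.2. □

## 5 Conclusions

For fixed, overlapping failure domains and samples that follow their target distributions, the bias and variance bounds for the MLE follow from the identity (3.3), the inequality (3.5) and the moment bound (3.1). This bound holds under the hypotheses of the original proof. We have also proved it directly for independent chains of bounded length and for the dependent chains of Algorithm 1. Failure levels chosen from the samples are outside the scope of both the original analysis and ours.

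## A Proof of Proposition 4.1

We use induction over the levels, as is customary for $L^r$ bounds in sequential Monte Carlo [7]. See [5] for a related sampler that retains whole chains. To handle the rounding we use Hoeffding's comparison theorem [11, Thm. 4]:

*If $X$ and $Y$ are the sums of $j$ draws, without and with replacement respectively, from the same finite list of real numbers, then $\mathbb E[\psi(X)]\le\mathbb E[\psi(Y)]$ for every continuous convex function $\psi$.*

Let $r:=4L-2$ and let $\|\cdot\|$ denote the $L^r$ norm. Write $\eta(f)$ for the average of $f$ over a sample set, and put
$$\omega(\eta):=\sup_f\big\|\eta(f)-\mathbb E[\eta(f)]\big\|,$$
where $f$ ranges over the measurable functions $\mathbb R^M\to[0,1]$. By A3 it suffices to show that $\omega=\mathcal O(N^{-1/2})$ for every sample set. For $S_1$ this follows from Lemma 3.1. Let $\eta$ belong to $S_\ell$, and let $\eta'$ belong to a set seeded from $S_\ell$. The induction step is
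$$\omega(\eta')\le c\,\big(\omega(\eta)+N^{-1/2}\big), \tag{A.1}$$
with $c$ depending only on $r$ and $p:=p_\ell$.

Let $u:=N_0/N=\eta(I_{F_\ell})$, where $I$ denotes an indicator function, and let $B:=\{u\ge p/2\}$. Since $\mathbb E[u]=p$, we have $\|u-p\|\le\omega(\eta)$ and hence
$$\|I_{B^c}\|\le2\omega(\eta)/p. \tag{A.2}$$
On $B$ no chain retains more than $m:=\lceil2/p\rceil$ states.

Fix $f$ and put $g_t:=I_{F_\ell}\,K_\ell^{n+t}f$ for $t\ge0$. These functions take values in $[0,1]$. Given $S_\ell$, a chain retains more than $t$ states with probability $w_t(u):=\min\{1,\max\{0,1/u-t\}\}$. Thus, on $B$,
$$H:=\mathbb E[\eta'(f)\,|\,S_\ell]=\sum_{t=0}^{m-1}w_t(u)\,\eta(g_t).$$
We compare $H$ with the constant $a:=\sum_{t=0}^{m-1}w_t(p)\,\mathbb E[\eta(g_t)]\in[0,m]$. Each $w_t$ takes values in $[0,1]$ and has Lipschitz constant at most $4/p^2$ on $[p/2,1]$. Therefore
$$\|(H-a)I_B\|\le m(1+4/p^2)\,\omega(\eta). \tag{A.3}$$

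Let $H'$ be the conditional mean of $\eta'(f)$ given $S_\ell$ and the chain lengths. On $B$ we bound the two fluctuations separately.

- Given $S_\ell$ and the lengths, $N(\eta'(f)-H')$ is a sum of $N_0\le N$ independent centred variables of modulus at most $m$. Lemma 3.1 applies.
- Given $S_\ell$, we have $N(H'-H)=X-\mu$. Here $X$ is the sum of at most $N$ draws without replacement from the values of $g_{\lfloor1/u\rfloor}$ at the seeds, and $\mu$ is its conditional mean. Hoeffding's theorem with $\psi(x)=(x-\mu)^r$ reduces this to independent draws, and Lemma 3.1 applies again.

Together these give
$$\|(\eta'(f)-H)I_B\|\le\tfrac r2\,(m+1)\,N^{-1/2}. \tag{A.4}$$

Outside $B$ we have $|\eta'(f)-a|\le m$. Hence (A.2)–(A.4) bound $\|\eta'(f)-a\|$ by a constant multiple of $\omega(\eta)+N^{-1/2}$, uniformly in $f$. Since $\|\eta'(f)-\mathbb E[\eta'(f)]\|\le2\|\eta'(f)-a\|$, this proves (A.1). □

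## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A.M. Stuart. Importance sampling: intrinsic dimension and computational cost. Available from arXiv:1511.06196.

[2] S.-K. Au and J.L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. *Prob. Eng. Mech.*, 16:263–277, 2001.

[3] R. Aylwin and J. Pinto. A multilevel interacting particle system method for the estimation of failure probabilities. Available from arXiv:2608.27275.

[4] H. Cramér. *Mathematical Methods of Statistics.* Princeton University Press, 1946.

[5] H.-D. Dau and N. Chopin. Waste-free sequential Monte Carlo. Available from arXiv:2011.02328.

[6] I.P. David and B.V. Sukhatme. On the bias and mean square error of the ratio estimator. *J. Am. Statist. Assoc.*, 69:464–466, 1974.

[7] P. Del Moral. *Feynman–Kac Formulae.* Springer, New York, 2004.

[8] P. Doukhan and G. Lang. Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15(4):1259–1286, 2009.

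[9] D. Elfverson, R. Scheichl, S. Weissmann, and F.A. DiazDelaO. Adaptive multilevel subset simulation with selective refinement. Available from arXiv:2208.05392.

[10] H.O. Hartley and A. Ross. Unbiased ratio estimators. *Nature*, 174:270–271, 1954.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.*, 58:13–30, 1963.

[12] R.M. Neal. Estimating ratios of normalizing constants using linked importance sampling. Available from arXiv:math/0511216.

[13] G.W. Oehlert. A note on the delta method. *Amer. Statist.*, 46(1):27–29, 1992.

[14] E. Ullmann and I. Papaioannou. Multilevel estimation of rare events. Hamburger Beiträge zur Angewandten Mathematik, Nr. 2014-24, 2014. Journal version in *SIAM/ASA J. Uncertain. Quantif.*, 3, 2015. Numbering refers to the preprint.

[15] F. Wagner, J. Latz, I. Papaioannou, and E. Ullmann. Multilevel sequential importance sampling for rare event estimation. Available from arXiv:1909.07680.
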